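# A Statistical–Computational Trade-off for Multi-Distribution Learning of VC Classes, Assuming LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of VC dimension $d$ can be learned on $k$ distributions from $\tilde O(\varepsilon^{-2}(d+k))$ samples, and in polynomial time if empirical risk minimization is tractable. We show that tractable agnostic learning is not enough. Assuming lockable obfuscation and pseudorandom generators, which follow from Learning with Errors (LWE), we construct binary classes with two properties. On one distribution, a polynomial-time improper learner is sample-optimal at every accuracy and constant confidence. On $k$ distributions, with $d=k^4$ and $\varepsilon=\Theta(1/k)$, every polynomial-time algorithm needs $k^{1/7-o(1)}$ times more samples than an unbounded one, even if its output is randomized, improper and personalized. We also show, unconditionally, that a factor of $\tilde O(\min\{\sqrt k,1/\varepsilon\})$ and $\tilde O(k/\varepsilon^2)$ further samples suffice to turn any polynomial-time agnostic learner into a polynomial-time multi-distribution learner.

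## 1. Introduction

Collaborative learning, group robustness and min-max fairness all ask for a predictor that is accurate on several populations at once. *Multi-distribution learning* (MDL) [BHPQ17, HJZ22] models this requirement. Given example oracles for distributions $D_1,\dots,D_k$ on $\mathcal X\times\{\pm1\}$ and a class $\mathcal H$, the learner seeks a possibly randomized predictor $g$ with

$$\max_{j}\mathcal L_{D_j}(g)\le \mathrm{OPT}+\varepsilon,\quad\text{where } \mathcal L_D(g):=\Pr_{(x,y)\sim D}[g(x)\ne y],\quad \mathrm{OPT}:=\min_{h\in\mathcal H}\max_j\mathcal L_{D_j}(h). \tag{1}$$

We call such a predictor *$\varepsilon$-optimal*. The learner chooses its oracle calls adaptively and pays for their total number. In the *personalized* version it may return a different predictor for each $D_j$.

Awasthi, Haghtalab and Zhao [AHZ23] asked for the sample complexity of MDL, and whether it trades off against computation. The sample complexity is now known to be $\tilde\Theta(\varepsilon^{-2}(d+k))$ [ZZC+24]; see also [Pen24]. The algorithm of [ZZC+24] is efficient given an oracle for empirical risk minimization (ERM), so there is no polynomial trade-off in that oracle model. Efficient learners need not perform ERM, however, and this leaves the question about running time open.

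**Problem Statement.** Trade-offs between samples and time already exist for $k=1$ [DGR99, SST12, DLS13]. The question specific to MDL is whether several distributions can create a trade-off where there was none. Throughout, efficient algorithms output randomized circuits of polynomial size.

**Definition 1 (Tractable classes).** A family of classes is *tractable* if one algorithm, for every $\varepsilon$ and every single distribution, finds an $\varepsilon$-optimal predictor with probability $2/3$ from $O(d/\varepsilon^2)$ samples. It must run in time polynomial in $d$, $1/\varepsilon$ and the instance length.

No algorithm can improve on the rate $d/\varepsilon^2$, whatever its running time.

**Problem 1.** Does every tractable family admit polynomial-time MDL with $\tilde O(\varepsilon^{-2}(d+k))$ samples?

We answer no under the following assumption.

**Assumption 1.** The following primitives exist and are secure against circuits of size polynomial in the security parameter $\lambda$.

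- A pseudorandom generator.
- *Lockable obfuscation.* A polynomial-time algorithm $\mathrm{Obf}(P,\alpha,y)$ takes a circuit $P$, a lock $\alpha\in\{0,1\}^\lambda$ and a message $y$. It always returns a circuit $K$ with $K(z)=y$ if $P(z)=\alpha$, and $K(z)=\bot$ otherwise. For fixed $P,y$ of polynomial size and uniform $\alpha$, the circuit $K$ is indistinguishable from the output of an efficient simulator that knows only the sizes of $P$, $\alpha$ and $y$.

Assumption 1 follows from LWE with subexponential modulus-to-noise ratio. Lockable obfuscation is due to [GKW17, WZ17], and the perfectly correct version above to [GKVW20].

**Theorem 1.** Suppose Assumption 1 holds. For every sufficiently large power $k$ of $256$, there are an accuracy $\varepsilon_k=\Theta(1/k)$ and a class $\mathcal H_k$ of $\mathrm{poly}(k)$-size circuits, of VC dimension $d=k^4$, such that:

- **(a)** The family is tractable. For all $\varepsilon,\delta\in(0,1/2)$, a single distribution can be learned with probability $1-\delta$ from $O(\varepsilon^{-2}d\ln(1/\delta))$ samples in time $\mathrm{poly}(k,1/\varepsilon,\ln(1/\delta))$.
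- **(b)** With unlimited time, $O(d/\varepsilon_k^2)$ samples suffice to find an $\varepsilon_k$-optimal predictor for any $k$ distributions with probability $2/3$.
- **(c)** Fix $c<1/7$. Every $\mathrm{poly}(k)$-time algorithm that draws at most $k^c\cdot d/\varepsilon_k^2$ samples is $\varepsilon_k$-optimal with probability $o(1)$ on some $k$ distributions. This holds for non-uniform algorithms and personalized outputs. The hard distributions have disjoint supports and deterministic labels.

Our second result limits how large such a gap can be.

**Theorem 2.** Let $k\ge2$ and $\varepsilon,\delta\in(0,1/2)$. Suppose a possibly improper learner $\mathcal A$ uses $m$ samples and is $\varepsilon$-optimal with probability $2/3$ on every single distribution. Put $B=k\ln(9/\varepsilon)+\ln(3/\delta)$. An $8\varepsilon$-optimal solution for $k$ distributions can be found with probability $1-\delta$ from

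$$O\Big(\ln k\,\big(m\min\{\sqrt B,\,1/\varepsilon\}+B/\varepsilon^2\big)+\varepsilon^{-2}k\ln(k/\delta)\Big)$$

samples, in polynomial time and with polynomially many calls to $\mathcal A$ and its outputs.

**Table 1.** Sample complexity of MDL at constant confidence. $\tilde O$ hides logarithmic factors.

| | Bound | Assumption | Citation |
|---|---|---|---|
| 1. | $O(\varepsilon^{-2}(\ln\lvert\mathcal H\rvert+k\ln k))$ | Unlimited time | [HJZ22] |
| 2. | $\tilde O(\varepsilon^{-2}(d+k))$ | ERM oracle | [ZZC+24] |
| 3. | $\tilde O(\varepsilon^{-4}d+\varepsilon^{-2}k)$ | Polynomial time, any tractable family | [AHZ23] |
| 4. | $\tilde O(\varepsilon^{-2}(d\min\{\sqrt k,\varepsilon^{-1}\}+k))$ | Polynomial time, any tractable family | Theorem 2 |
| 5. | $\Omega(\varepsilon^{-2}dk^{c})$ for all $c<1/7$ | Polynomial time, one tractable family, $d=k^4$, $\varepsilon=\Theta(1/k)$, Assumption 1 | Theorem 1 |

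Row 3 is stated with ERM in [AHZ23], but its analysis needs only a risk guarantee. Two other hardness results are close to ours. Larsen, Montasser and Zhivotovskiy [LMZ24] prove computational hardness when the output must be deterministic. Hanashiro, Shetty and Jaillet [HSJ26] prove statistical separations between one and many distributions under bounded label noise. Theorem 1 concerns the standard agnostic objective with randomized outputs.

**Broad Implications.** Algorithms for robustness and fairness are often built around an existing training procedure. In the realizable case, any PAC learner can be used with logarithmic overhead [CZZ18, NZ18]. Under Assumption 1, Theorem 1 rules out an efficient agnostic analogue, even for reductions that inspect the learner's code. It also shows that personalization, which simplifies the statistical problem [AHZ23], does not remove the computational obstacle.

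## 2. Overview of the Approach

**Game dynamics.** The algorithms in Rows 2–4 alternate between reweighting the distributions and learning their current mixture. Row 3 draws new data in each round. Row 2 reuses data, which is safe because ERM succeeds on all mixtures simultaneously. We show that any learner can reuse data once its failure probability is $e^{-\tilde O(k)}$ (Lemma 9). We then bound the cost of reaching this confidence efficiently (Lemma 10).

By Lemma 9, a polynomial-time learner for $\mathcal H_k$ with $O(\varepsilon^{-2}(d+\ln(1/\delta)))$ samples would contradict Theorem 1(c). So the dependence on $\delta$ in part (a) cannot be made additive.

**The hard instance.** A hidden sign vector $f$ labels a set $V$, which is split into $k$ blocks. The distribution $D_j$ is uniform on block $j$. The class contains a hypothesis with correlation about $\gamma=\Theta(1/k)$ with $f$ on every block. On the uniform mixture, an improper learner can match this hypothesis by predicting a single block perfectly. An MDL algorithm needs an advantage on every block.

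We release $f$ a few blocks at a time by secret sharing along the edges of a sparse 7-uniform hypergraph. A sample of size $Rk^6$ contains about $R^7$ edges. One edge is enough for the single-distribution learner, while MDL needs $R\approx k^{1/7}$. Placing information about the target inside the examples goes back to [DGR99].

### 2.1 Challenges

Most of the work lies in keeping the class learnable on *every* single distribution.

**Other marginals.** A marginal may avoid all edges. We choose the hypergraph so that such a marginal has small effective support. Memorizing labels then gives the required advantage.

**Other labels.** The labels may agree with a hypothesis $h$ far more than their agreement with $f$ explains. We set $h=f\cdot\chi_\alpha$, where $\chi_\alpha$ is a list-decodable codeword of bias about $\gamma$. An obfuscated circuit unmasks a proposed labeling, decodes it, and releases $f$ if it finds $\alpha$. On the hard instance the labels do not depend on $\alpha$, so this circuit reveals nothing. Wichs and Zirdelis [WZ17] combine locking and error correction in a similar way to build private secure sketches.

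**Every accuracy.** The code has a fixed decoding radius, while $\varepsilon$ may be arbitrarily small. We decode every level set of the empirical label vector. If all attempts fail, then $h$ is weak enough on each level set for the other candidates to match it.

## 3. Remaining Open Problems

**The exponent.** Under Assumption 1, the worst-case exponent of $k$ in the polynomial-time overhead lies between $1/7$ and $1/2$. We do not determine it. Theorem 2 shows that a gap polynomial in $k$ requires $\varepsilon$ to be polynomially small.

**Problem 2.** What is the optimal exponent?

**Natural classes.** Our class is cryptographic. It is also padded with a shattered set, so that its VC dimension matches the sample complexity of its efficient learner.

**Problem 3.** Does the separation hold for a natural class, or assuming only one-way functions?

## Appendix A. Omitted Proofs

We begin with standard tools. A prediction of $0$ stands for a fair coin. The *correlation* of a predictor $g$ is $\mathbb E[y\,g(x)]=1-2\mathcal L_D(g)$. A binomial variable $X$ with mean at most $\mu$ satisfies

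$$\Pr[X\ge2\mu+x]\le e^{-x},\qquad \Pr[X\ge x]\le(e\mu/x)^x. \tag{2}$$

**Lemma 3 (Weighted list decoding [GS99]).** Given nonnegative integer weights $w(t,z)$ on $\mathbb F_q^2$, one can list all polynomials $P$ of degree at most $\lambda$ with

$$\sum_t w(t,P(t))>\Big(\lambda\sum_{t,z}w(t,z)^2\Big)^{1/2}$$

in time polynomial in $q$, $\lambda$ and the total weight.

**Lemma 4 (Majority).** Let $g$ be the majority of $R\sim\mathrm{Poi}(r)$ independent signs of mean $b$, with $g=0$ on a tie. For a universal $c_0\in(0,1]$,

$$b\,\mathbb E g\ge c_0|b|\min\{1,\ |b|r/\sqrt{1+r}\}.$$

*Proof.* Assume $b\ge0$. For $R=2l+1$, the derivative of $\mathbb E[g\mid R]$ in $b$ is $R\binom{2l}{l}((1-b^2)/4)^l$. This is nonnegative, and it is $\Omega(\sqrt R)$ for $b\le R^{-1/2}$. An even $R\ge2$ gives the same mean as $R-1$. Hence $\mathbb E[g\mid R]=\Omega(\min\{1,b\sqrt R\})$. If $r\le8$, use $\Pr[R\ge1]\ge r/9$. Otherwise use $\Pr[R\ge r/2]\ge1/2$. ∎

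### A.1 Construction of the Class

Let $\lambda$ be a sufficiently large power of two. Set

$$k=\lambda^8,\quad d=\lambda^{32},\quad q=\lambda^{30},\quad V=\mathbb F_q^2,\quad M=|V|=k^{7.5},\quad N=2^{13}k^7,$$

$$\gamma=\frac1{\lceil32/c_0\rceil k},\qquad \varepsilon_k=\gamma/8,\qquad n_*=k\big\lfloor k^{5+1/7}/\ln k\big\rfloor .$$

Partition $V$ into equal blocks $V_1,\dots,V_k$ according to the first coordinate.

**The code.** Put $\Lambda=2\sqrt{q\ln q}$. Fix $\chi:\mathbb F_q\to\{\pm1\}$ such that $|\sum_a(\chi(a)-\gamma)\xi(a)|\le\Lambda$ for every additive character $\xi$. Independent signs of mean $\gamma$ have this property with probability at least $1-2/q$, by Hoeffding's inequality. The trivial character shows that the mean of $\chi$ is at least $\gamma/2$.

For $\alpha\in\{0,1\}^\lambda$, let $P_\alpha$ be the polynomial with coefficient vector $\alpha$. Define

$$\chi_\alpha(t,a)=\chi(P_\alpha(t)+a),\qquad \tau=\sqrt\lambda\,\Lambda.$$

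The next lemma uses the soft-decoding method of [GS00].

**Lemma 5.** From $\chi$ and $f\in\{\pm1\}^V$ one can efficiently build a circuit $\mathrm{Dec}_f(s,l)$, with inputs $s\in\{-1,0,1\}^V$ and $l\le\mathrm{poly}(\lambda)$, that has the following property. If $\langle s,f\chi_\alpha-\gamma f\rangle>\tau\|s\|_2$, then $\mathrm{Dec}_f(s,l)=\alpha$ for some $l$.

*Proof.* Define $W(t,z)=\sum_a s(t,a)f(t,a)(\chi(z+a)-\gamma)$. For each $t$ this is a convolution, so Parseval's identity gives $\sum_{t,z}W(t,z)^2\le\Lambda^2\|s\|_2^2$. Also,

$$\sum_tW(t,P_\alpha(t))=\langle s,f\chi_\alpha-\gamma f\rangle.$$

The weights $\max\{W,0\}/\gamma$ are polynomially bounded integers, so Lemma 3 lists $P_\alpha$. Let the circuit return the coefficients of the $l$-th listed polynomial of the form $P_{\alpha'}$, or $0^\lambda$ if there is none. ∎

**The hypergraph.** Give each block a *tape* of independent uniform vertices from that block. Consider nonnegative integers $\ell=(\ell_1,\dots,\ell_k)$ with sum at most $2k$. Let $U_\ell$ contain the first $\ell_jn_*/k$ entries of tape $j$, for every $j$. Then $|U_\ell|\le2n_*$, and there are at most $8^k$ choices of $\ell$.

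**Lemma 6.** There is a 7-uniform hypergraph $E$ on $V$ with these properties.

1. Every set of $N$ vertices contains an edge.
2. With probability $1-o(1)$ over the tapes, the following event $\mathcal E$ holds. For every $\ell$, at most $k/28$ edges lie inside $U_\ell$, and for $i=1,2$, at most $6k(M/n_*)^i$ edges have exactly $i$ vertices outside $U_\ell$.

*Proof.* Include each 7-set independently with probability $\rho=2\cdot7^7N^{-6}\ln M$. Property 1 fails with probability at most $M^N\exp(-\rho(N/7)^7)=M^{-N}$.

Now fix the tapes and $\ell$. The number of edges inside $U_\ell$ is binomial with mean at most $\mu=\rho(2n_*)^7=O(k/\ln^6k)$. The number with exactly $i$ vertices outside is binomial with mean at most $k(M/n_*)^i$. By (2), $\mathcal E$ fails with probability at most

$$8^k\big((28e\mu/k)^{k/28}+2e^{-4k}\big)=o(1).$$

Markov's inequality gives one hypergraph with both properties. ∎

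**The hypotheses.** Fix $\chi$ and $E$, and consider the following randomized procedure.

1. Draw uniform $f\in\{\pm1\}^V$, a uniform lock $\alpha\in\{0,1\}^\lambda$, and uniform keys $\kappa_v\in\{0,1\}^\lambda$ for $v\in V$.
2. The *secret* of an edge $e$ is the restriction of $f$ to the blocks that $e$ meets. Split it into seven sign vectors, uniform subject to their coordinatewise product being the secret. Assign one of these *shares* to each vertex of $e$.
3. Let $K_v=\mathrm{Obf}(\mathrm{identity},\kappa_v,\text{all shares of }v)$ and $K_0=\mathrm{Obf}(\mathrm{Dec}_f,\alpha,f)$.
4. Form the *header* $\pi=(\chi,E,K_0,(K_v)_{v\in V})$ and the points $x_v=(\pi,v,\kappa_v)$.

For a seed $\sigma\in\{0,1\}^\lambda$, run this procedure with the generator's output on $\sigma$ as its coins. Define $h_\sigma(x_v)=f(v)\chi_\alpha(v)$, and let $h_\sigma=-1$ everywhere else.

The domain consists of all triples $(\pi,v,\kappa)$ of the appropriate length, together with $d$ padding points. The class $\mathcal H_k$ contains every $h_\sigma$ and every function that equals $-1$ off the padding points. All of these have polynomial-size circuits. The padding points are shattered and $|\mathcal H_k|<2^{d+1}$, so the VC dimension is $d$. **Theorem 1(b)** now follows from Row 1 of Table 1.

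### A.2 Proof of Theorem 1(a)

Call a point $(\pi,v,\kappa)$ *legal* if $K_v(\kappa)\ne\bot$, where $K_v$ is read from $\pi$. For the header of $h_\sigma$, perfect correctness implies that the legal points are exactly the $x_v$.

Given a header $\pi$, identify a vector $g\in\{-1,0,1\}^V$ with the predictor that outputs $g(v)$ on legal points $(\pi,v,\kappa)$ and $-1$ everywhere else. Put $d_0=\lceil4\tau^2\rceil=O(\lambda^{31}\ln\lambda)$. For large $\lambda$,

$$\sqrt{d_0}\,(1+\ln M)\le\sqrt d. \tag{3}$$

**Algorithm 1 (Single-distribution learner).** Let $n=\lceil Cd/\varepsilon^2\rceil$ for a large constant $C$. Draw a sample $S_1$ of size $n$ and a sample $S_2$ of size $\mathrm{Poi}(n)$, aborting if the latter size exceeds $2n$. Start the candidate list with the constant $-1$ and the ERM on $S_1$ over the padding functions.

For each header $\pi$ in $S_1$, perform the following steps on its legal points, ignoring malformed data.

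1. Let $\hat\omega(v)$ be $1/n$ times the sum of the labels at $v$ in $S_1$. Sort $V$ by decreasing $|\hat\omega|$. Let $s_i$ equal $\mathrm{sign}(\hat\omega)$ on the first $i$ vertices and $0$ elsewhere, taking $\mathrm{sign}(0)=1$. Add $s_1,\dots,s_M$.
2. Evaluate $K_0(s_i,l)$ for all $i,l$. Whenever it returns some $f$, compute $\alpha=\mathrm{Dec}_f(s_i,l)$ and add $f\chi_\alpha$.
3. Let $\mathcal G$ contain the zero vector and the vector of vertexwise majorities in $S_2$, with $0$ for ties. For each edge whose vertices all occur in $S_2$, recover its secret using the first occurrence of each vertex. Put $f\mathbf 1_{V_j}$ in $\mathcal G$ for each block so recovered.
4. Let $T$ be the first $d_0$ vertices. Add $s_{d_0}+g\mathbf 1_{V\setminus T}$ for every $g\in\mathcal G$.

Return the candidate with least error on $n$ fresh samples.

The algorithm runs in polynomial time. It is uniform, since it reads $\chi$ and $E$ from the headers.

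Fix a distribution $D$ and a seed $\sigma$. Write $h=f\chi_\alpha$, $p(v)=\Pr_D[x=x_v]$ and $\omega(v)=\mathbb E_D[y\mathbf 1\{x=x_v\}]$. For the header of $h_\sigma$, the correlation of a vector $g$ is $\langle\omega,g\rangle$ plus a constant independent of $g$. We analyze $S_2$ without truncation and add the abort probability, at most $1/n$, at the end.

**Lemma 7.** Fix $T\subseteq V$ and put $\varphi=\sum_{v\notin T}\omega(v)f(v)$. With probability at least $0.99$ over $S_2$, some $g\in\mathcal G$ satisfies

$$\sum_{v\notin T}\omega(v)g(v)\ge2\gamma\varphi-2\varepsilon.$$

*Proof.* If $\gamma\varphi\le\varepsilon$, take $g=0$. Otherwise $0<\varphi\le1$ and $n\ge Ck^6/\varphi^2$.

Call a block *useful* if it contributes at least $\varphi/(2k)$ to the sum defining $\varphi$. Since $\varphi/(2k)\ge2\gamma\varphi$, it suffices to recover one useful block. Let $V'$ be the union of the useful blocks, minus $T$. Then $\sum_{v\in V'}|\omega(v)|\ge\varphi/2$.

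The numbers of occurrences of the vertices in $S_2$ are independent Poisson variables with means $r_v=np(v)$. Put

$$Z=\sum_{v\in V'}\min\{1,kr_v\}.$$

*Case 1: $Z\ge4N$.* Select each $v\in V'$ independently with probability $\min\{1,kr_v\}$. Then retain each selected vertex with probability $1/(2k)$. Since $1-e^{-r_v}\ge\min\{1,kr_v\}/(2k)$, we can couple this process with $S_2$ so that every retained vertex occurs in $S_2$.

By Chebyshev's inequality, at least $2N$ vertices are selected, except with probability $1/N$. By Lemma 6(1), greedy removal finds at least $N/7$ disjoint edges among them. The probability that none of these edges is fully retained is at most $\exp(-(N/7)(2k)^{-7})\le e^{-9}$. A retained edge lies in $V'$, so it reveals a useful block.

*Case 2: $Z<4N$.* Let $V''=\{v\in V':r_v\ge1/k\}$, so that $|V''|\le4N$. For large $C$, the other vertices of $V'$ have total probability at most $4N/(kn)\le\varphi/16$. Hence $\sum_{v\in V''}|\omega(v)|\ge\varphi/4$.

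Put $b_v=\sqrt{1+r_v}/n$. By Cauchy–Schwarz and $\sum_v r_v\le n$,

$$\frac1k\sum_{v\in V''}b_v\le\frac{4N}{kn}+\frac1k\sqrt{\frac{4N}{n}}\le\frac\varphi8 .$$

Let $g$ be the majority vector. Lemma 4 shows that every $\omega(v)\mathbb Eg(v)$ is nonnegative, and that

$$\omega(v)\mathbb Eg(v)\ge c_0\min\{|\omega(v)|,\ \omega(v)^2/b_v\}\ge c_0\big(|\omega(v)|/k-b_v/k^2\big).$$

Summing over $V''$, the mean of $\sum_{v\notin T}\omega(v)g(v)$ is at least $c_0\varphi/(8k)\ge4\gamma\varphi$.

The label sum at $v$ has mean $n\omega(v)$ and variance $r_v$. By Chebyshev's inequality,

$$\omega(v)^2\,\mathrm{Var}\,g(v)\le4\omega(v)^2\Pr[g(v)\ne\mathrm{sign}\,\omega(v)]\le4r_v/n^2.$$

The $g(v)$ are independent, so the total variance is at most $4/n$. The sum therefore falls below $2\gamma\varphi$ with probability at most $1/(n\varepsilon^2)\le0.01$. ∎

*Proof of Theorem 1(a).* We first show that, with probability $0.9$, some candidate has error at most $\mathrm{OPT}+\varepsilon$. If a padding function is optimal, this is the usual ERM bound.

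Otherwise let $h_\sigma$ be optimal. If $\sum_vp(v)\le\varepsilon$, the constant $-1$ suffices. If not, the header of $h_\sigma$ occurs in $S_1$ with probability $0.99$.

Put $\nu=10/\sqrt n$. The quantities

$$\|\hat\omega-\omega\|_2,\qquad|\langle\hat\omega-\omega,h\rangle|,\qquad|\langle\hat\omega-\omega,f\rangle|$$

each have second moment at most $1/n$. So all three are at most $\nu$ with probability $0.97$. Assume this event and the conclusion of Lemma 7, which applies because $T$ depends only on $S_1$.

Let $\Gamma$ be the largest value of $\langle\omega,g\rangle$ among the candidates for this header. We claim that $\langle\omega,h\rangle\le\Gamma+2\varepsilon$.

If $K_0$ opens in Step 2, then $h$ is itself a candidate. Otherwise Lemma 5 gives $\langle s_i,h-\gamma f\rangle\le\tau\sqrt i$ for every $i$. Let $\psi(i)=\min\{i,\sqrt{d_0i}\}$ and $f'=f\mathbf 1_{V\setminus T}$. Then

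$$2\langle s_i,h\rangle\le\psi(i)+\min\{i,d_0\}+2\gamma\langle s_i,f'\rangle. \tag{4}$$

For $i\le d_0$ the right side equals $2i$. For $i>d_0$, use $2\tau\le\sqrt{d_0}$ and $2\gamma|T|\le d_0$.

Write $\hat\omega=\sum_l\theta_ls_l$, where the $\theta_l\ge0$ are the successive differences of the sorted values $|\hat\omega|$. Put $A(i)=\langle\hat\omega,s_i\rangle=\sum_l\theta_l\min\{l,i\}$. Summing (4) with the weights $\theta_l$ gives

$$2\langle\hat\omega,h\rangle\le\sum_l\theta_l\psi(l)+\big(A(d_0)+2\gamma\langle\hat\omega,f'\rangle\big). \tag{5}$$

To bound the first term, let $\Delta_i=\psi(i)-\psi(i-1)$ for $i\le M$. Put $\Delta_{M+1}=0$ and $\beta_i=\Delta_i-\Delta_{i+1}$. Concavity of $\psi$ gives $\beta_i\ge0$ and $\Delta_i\le\sqrt{d_0/i}$. Moreover, $\sum_i\beta_i=1$ and $\psi(l)=\sum_i\beta_i\min\{l,i\}$. Each $s_i$ is a candidate, so $A(i)\le\Gamma+\nu\sqrt i$. Summation by parts and (3) yield

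$$\sum_l\theta_l\psi(l)=\sum_i\beta_iA(i)\le\Gamma+\nu\sum_i\Delta_i(\sqrt i-\sqrt{i-1})\le\Gamma+\nu\sqrt{d_0}\sum_{i\le M}\frac1i\le\Gamma+\nu\sqrt d.$$

To bound the second term, note that $\langle\hat\omega,f'\rangle\le\varphi+\nu(1+\sqrt{d_0})$. By Step 4 and Lemma 7,

$$A(d_0)+2\gamma\langle\hat\omega,f'\rangle\le\langle\omega,s_{d_0}\rangle+2\gamma\varphi+2\nu\sqrt d\le\Gamma+2\varepsilon+2\nu\sqrt d.$$

Substituting into (5) gives $\langle\omega,h\rangle\le\Gamma+\varepsilon+3\nu\sqrt d\le\Gamma+2\varepsilon$, as claimed. A correlation deficit of $2\varepsilon$ is an excess error of $\varepsilon$.

It remains to justify the final selection. Each candidate is the average of two sign-valued functions, obtained by rounding its zeros up and down. Each header contributes $\mathrm{poly}(\lambda)$ such functions. Functions from different headers are positive on disjoint sets, so the whole collection has VC dimension $O(\ln\lambda)$. Validation therefore loses at most $\varepsilon$ with probability $0.9$.

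Rescaling $\varepsilon$ proves tractability. For confidence $1-\delta$, repeat the algorithm $O(\ln(1/\delta))$ times and validate once more. ∎

### A.3 Proof of Theorem 1(c) (Row 5 of Table 1)

Draw $\sigma$ uniformly, and let $D_j$ be uniform on $\{(x_v,f(v)):v\in V_j\}$. The correlation of $h_\sigma$ on $D_j$ equals the mean of $\chi$, which is at least $\gamma/2$.

Fix a polynomial-size algorithm that draws at most $n_*$ samples and returns $g_1,\dots,g_k$. For large $k$, this budget exceeds $k^cd/\varepsilon_k^2$. Let $R_j$ be the correlation of $g_j$ on $D_j$. Success implies that $R_j\ge\gamma/4$ for every $j$.

Answer the oracle calls from the tapes of Lemma 6. If the algorithm draws $n_j$ samples from $D_j$, put $\ell_j=\lceil n_jk/n_*\rceil$ and $U=U_\ell$. Then $\sum_j\ell_j\le2k$, and $U$ contains every vertex drawn.

Call block $j$ *safe* if $\ell_j\le8$ and no edge inside $U$ meets $V_j$. On $\mathcal E$, each of these conditions fails for at most $k/4$ blocks. So at least $k/2$ blocks are safe.

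Fix $j$ and draw independent uniform $u,u'\in V_j$. Evaluate $g_j$ twice with independent coins, and set

$$Y=g_j(x_u)f(u)\cdot g_j(x_{u'})f(u').$$

Given $\sigma$, the tapes and the run of the algorithm, $Y$ has mean $R_j^2$.

Call the pair $(u,u')$ *clean* if:

- $u\ne u'$;
- at least one of $u,u'$ lies outside $U$;
- every edge inside $U\cup\{u,u'\}$ lies inside $U$.

On $\mathcal E$, and for safe $j$, Lemma 6(2) bounds the probability that the pair is not clean by

$$\frac kM+\Big(\frac{8n_*}{M}\Big)^2+\frac{12k^2}{n_*}+\frac{12k^3}{n_*^2}=o(k^{-2}). \tag{6}$$

**Fact.** For all fixed tapes and all fixed $j,u,u'$, the expectation $\mathbb E[Y\mathbf 1\{j\text{ safe},\ (u,u')\text{ clean}\}]$ is negligible, uniformly in these choices.

*Proof.* Split the event according to whether $u\notin U$, or $u\in U$ and $u'\notin U$. We treat the first part, $F$. The second is handled in the same way with $u'$ in place of $u$.

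The event $F$ is efficiently decidable from the query counts. Security against non-uniform circuits lets us hardwire the fixed choices. We make three changes, each of which alters $\mathbb E[Y\mathbf 1_F]$ negligibly.

First, replace the generator's output by truly random coins.

Second, replace $K_0$ by a simulated circuit. The lock $\alpha$ is now uniform and is used nowhere else in the experiment, so Assumption 1 applies.

Third, let $\tilde f$ be $f$ with the sign at $u$ reversed. For the edges that meet $V_j$, one at a time, share the restriction of $\tilde f$ instead of that of $f$. The labels and the definition of $Y$ continue to use $f$.

To justify the third change, consider one such edge $e$. On $F$, safety and cleanness imply that $e$ has a vertex outside $U\cup\{u,u'\}$. Partition $F$ into events $F_v$, for $v\in e$, according to the first such vertex.

For any fixed $v\in e$, reversing coordinate $u$ in the share of $v$ turns a uniform sharing of the old secret into a uniform sharing of the new one. This changes only the message inside $K_v$. The variable $Y\mathbf 1_{F_v}$ can be computed without $\kappa_v$, because it is zero whenever $x_v$ is drawn or tested. Without $\kappa_v$, both versions of $K_v$ are indistinguishable from a simulated circuit. So $\mathbb E[Y\mathbf 1_{F_v}]$ changes negligibly. Now sum over the seven vertices and the polynomially many edges.

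After the third change, all shares encode $\tilde f$. On $F$ the vertex $u$ is never drawn, so all observed labels also agree with $\tilde f$. The vector $\tilde f$ is uniform, and $f(u)f(u')=-\tilde f(u)\tilde f(u')$. Hence the expectation after the third change is exactly the negative of the expectation before it. Both are therefore negligible. ∎

The event $\mathcal E$ depends only on the tapes. Combining the Fact with (6) gives

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\cdot\frac1k\sum_{j\text{ safe}}R_j^2\Big]=o(k^{-2}).$$

If $\mathcal E$ holds and the algorithm succeeds, the expression in brackets is at least $\gamma^2/32=\Omega(k^{-2})$. So the success probability is at most $\Pr[\mathcal E^c]+o(1)=o(1)$. This bound holds on average over $\sigma$, and hence for some $\sigma$. ∎

### A.4 Proof of Theorem 2 (Row 4 of Table 1)

We follow the sample reuse scheme of [ZZC+24], whose cost is governed by the sum of the largest weights ever given to each distribution. To control this sum directly, we modify Hedge in the spirit of online covering [BN09].

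Start with $w^{(1)}=\bar w^{(1)}=(1/k,\dots,1/k)$. Given a payoff $z\in[0,1]^k$, update $(w,\bar w)$ to the solution of

$$\bar w_i'=\max\{\bar w_i,w_i'\},\qquad w_i'\bar w_i'=w_i\bar w_i\,e^{\varepsilon z_i-\mu},\qquad \sum_iw_i'=1. \tag{7}$$

Each $w_i'$ is continuous and strictly decreasing in $\mu$. It is at least $w_i$ at $\mu=0$ and at most $w_i$ at $\mu=\varepsilon$. So there is a unique solution, with $\mu\in[0,\varepsilon]$.

**Lemma 8.** For all payoff sequences, all $i$ and all $t$,

$$\varepsilon\sum_{s\le t}\big(z_i^{(s)}-\langle w^{(s)},z^{(s)}\rangle\big)\le2\ln k+\varepsilon^2t-\tfrac12\big(\|\bar w^{(t+1)}\|_1-1\big).$$

*Proof.* In one update, put $a_i=\ln(w_i'/w_i)$ and $b_i=\ln(\bar w_i'/\bar w_i)$. Then $a_i+b_i=\varepsilon z_i-\mu$ and $0\le b_i\le\max\{a_i,0\}$. It follows that $|a_i|\le\varepsilon$.

From $\sum_iw_ie^{a_i}=1$ we get $\sum_iw_ia_i\ge-\varepsilon^2$. If $b_i>0$, then $\bar w_i'=w_i'\le2w_i$. Thus $\bar w_i'-\bar w_i\le\bar w_i'b_i\le2w_ib_i$ for every $i$. Averaging $a_i+b_i=\varepsilon z_i-\mu$ under $w$ gives

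$$\mu\le\varepsilon\langle w,z\rangle+\varepsilon^2-\tfrac12(\|\bar w'\|_1-\|\bar w\|_1).$$

Sum this over the rounds, and use

$$\sum_{s\le t}(\varepsilon z_i^{(s)}-\mu^{(s)})=\ln\big(k^2w_i^{(t+1)}\bar w_i^{(t+1)}\big)\le2\ln k.\qquad∎$$

**Lemma 9.** Suppose $\mathcal A'$ uses $n$ samples and is $\varepsilon'$-optimal with probability $1-e^{-B}$ on every single distribution. Then Algorithm 2 is $(\varepsilon'+3\varepsilon)$-optimal with probability $1-\delta$, using $O(n\ln k+\varepsilon^{-2}k\ln(k/\delta))$ samples.

**Algorithm 2 (Multi-distribution learner).** Put $t_*=\lceil3\varepsilon^{-2}\ln k\rceil$, $r=\lceil\ln(3k/\delta)/\ln k\rceil$ and $J=\lceil k/\varepsilon\rceil$. Keep a stored sample sequence for each $D_i$, extended when needed. In round $t$:

1. Round $w^{(t)}$ to a probability vector $\tilde w$ with entries in $\mathbb Z/J$, changing each entry by at most $1/J$.
2. Draw $n$ indices from $\tilde w$ and read the corresponding examples, starting each stored sequence from its beginning. Run $\mathcal A'$ on them to obtain $g^{(t)}$. If $\tilde w$ has occurred before, reuse the earlier predictor instead.
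3. Let $z_i^{(t)}$ be the error of $g^{(t)}$ on $r$ fresh examples from $D_i$, and apply (7).
4. If $t=t_*$ or $\|\bar w^{(t+1)}\|_1\ge1+6\ln k$, return the uniform mixture of $g^{(1)},\dots,g^{(t)}$.

*Proof.* There are at most $\binom{J+k}{k}\le(9/\varepsilon)^k$ possible vectors $\tilde w$. For the analysis, fix the indices and coins for each of them in advance. For a fixed $\tilde w$, the input to $\mathcal A'$ is i.i.d. from $\sum_i\tilde w_iD_i$. A union bound shows that, with probability $1-\delta/3$, every round satisfies

$$\sum_iw_i^{(t)}\mathcal L_{D_i}(g^{(t)})\le\mathrm{OPT}+\varepsilon'+\varepsilon/2. \tag{8}$$

Given the past and $g^{(s)}$, the variable $z_i^{(s)}-\langle w^{(s)},z^{(s)}\rangle$ is an average of $r$ independent variables in $[-1,1]$. Call its conditional mean $\zeta_i^{(s)}$. By Hoeffding's lemma and Ville's inequality, with probability $1-\delta/3$, for all $i$ and $t$,

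$$\varepsilon\sum_{s\le t}\zeta_i^{(s)}\le\varepsilon\sum_{s\le t}\big(z_i^{(s)}-\langle w^{(s)},z^{(s)}\rangle\big)+\varepsilon^2t/2+\ln k.$$

Under either stopping condition, Lemma 8 bounds the right side by $2.5\varepsilon^2t$. Dividing by $\varepsilon t$ and adding the average of (8) proves the accuracy claim.

By (2), with probability $1-\delta/3$, every round reads at most $2n\tilde w_i+\ln(3kt_*/\delta)$ entries of sequence $i$. If $t$ is the last round, then $\tilde w_i\le\bar w_i^{(t)}+1/J$ throughout, and $\|\bar w^{(t)}\|_1\le1+6\ln k$. The stored sequences therefore have total length $O(n\ln k+k\ln(kt_*/\delta))$. We abort if they exceed this bound. Step 3 uses at most $krt_*=O(\varepsilon^{-2}k\ln(k/\delta))$ further samples. ∎

**Lemma 10.** Let $\mathcal A$ be as in Theorem 2. With $O(m\min\{\sqrt B,1/\varepsilon\}+B/\varepsilon^2)$ samples and $O(B)$ calls to $\mathcal A$, one can find a $5\varepsilon$-optimal predictor for a single distribution with probability $1-e^{-B}$.

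The first case below uses the resampling behind PAC-to-transductive reductions [ADD+24, DKY24]. The second uses conditioning to reduce correlations, as in [RT12].

*Proof.* Draw $S\sim D^n$. Call $S$ *bad* if $\mathcal A$, run on a random subsample of size $m$, is $4\varepsilon$-optimal for $D$ with probability below $1/10$. It suffices to show that $S$ is bad with probability at most $e^{-B}$. Indeed, we can then try $\lceil10B\rceil$ subsamples and validate on $O(B/\varepsilon^2)$ fresh examples. This fails with probability at most $3e^{-B}$, and replacing $B$ by $B+2$ gives the lemma.

*Case 1: $n\ge C(m/\varepsilon+B/\varepsilon^2)$.* Subsample with replacement, and let $h^*$ be optimal for $D$. For every $S$, the output $g$ satisfies $\mathcal L_S(g)\le\mathcal L_S(h^*)+\varepsilon$ with probability $2/3$.

At least $(1-\varepsilon)n$ examples are unused and independent of $g$. By Hoeffding's inequality,

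$$\mathcal L_S(g)\ge\mathcal L_D(g)-2\varepsilon\quad\text{and}\quad\mathcal L_S(h^*)\le\mathcal L_D(h^*)+\varepsilon,$$

except with probability $2e^{-2\varepsilon^2n}$. By Markov's inequality, $S$ is bad with probability at most $4e^{-2\varepsilon^2n}\le e^{-B}$.

*Case 2: $n\ge C(m\sqrt B+B/\varepsilon^2)$, with $n$ even.* Subsample without replacement, in random order. Suppose that $S$ is bad with probability greater than $e^{-B}$. Let $(X_1,\dots,X_n)$ have the law of $S$ conditioned on being bad. This law is exchangeable.

Put $I_t=\mathbb E\,\mathrm{KL}(\mathrm{law}(X_t\mid X_{<t})\,\|\,D)$. The chain rule gives $\sum_tI_t\le B$. Exchangeability and convexity make $I_t$ nondecreasing, so $I_{n/2}\le2B/n$. The first $n/2$ indices contain at least $n/(4m)$ disjoint intervals of length $m$. One of them, $\{t+1,\dots,t+m\}$, has $I_{t+m}-I_{t+1}\le8Bm/n^2$.

Let $Q=\mathrm{law}(X_{t+1}\mid X_{\le t})$. By exchangeability, every later coordinate also has conditional law $Q$. Hence

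$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X_{t+1},\dots,X_{t+m}\mid X_{\le t})\,\|\,Q^m\big)=\sum_{i=1}^m(I_{t+i}-I_{t+1})\le8Bm^2/n^2.$$

By Pinsker's inequality, the corresponding expected total variation distance is at most $1/10$. Similarly, $\mathbb E\,\mathrm{TV}(Q,D)\le\sqrt{B/n}\le\varepsilon/10$.

With probability at least $2/3-1/10-1/10$, the output of $\mathcal A$ on these $m$ examples is therefore $\varepsilon$-optimal for $Q$, and $\mathrm{TV}(Q,D)\le\varepsilon$. The output is then $3\varepsilon$-optimal for $D$. By exchangeability, the examples are distributed as a random subsample of a bad $S$. This contradicts the definition of bad. ∎

*Proof of Theorem 2.* Apply Lemma 9 to the learner of Lemma 10, with $\varepsilon'=5\varepsilon$. ∎
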